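# Maximal spaces for thresholding algorithms without unconditionality, and the $L_p$-loss for $p\le 1$

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The maximal space, or maxiset, of an estimator is the set of all functions that it recovers at a prescribed rate. Cohen, DeVore, Kerkyacharian and Picard [7] determined this set for thresholding estimators: it is the intersection of a weak $\ell_q$ space with a space of basic smoothness. Their Theorem 1 treats losses equivalent to a weighted $\ell_p$ norm of the coefficients. Their Theorem 7 treats wavelet thresholding in $L_p$ for $1<p<\infty$.

Both proofs use the fact that shrinking the coefficients of the error cannot increase its norm by more than a constant factor. This fails in $L_1$, the natural loss for density estimation, since $L_1$ has no unconditional basis. We therefore ask what the maximal space is when errors made at different scales can cancel.

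Three remarks place this question in the literature.

- Kerkyacharian and Picard [12] extended the results of [7] to unconditional bases satisfying Temlyakov's inequality [15]. Later work treats other rules and models, for example [2], [3] and [14]. To our knowledge, all exact descriptions by weak spaces obtained so far, for $p<\infty$, use unconditionality.
- The underlying theory of restricted approximation is also developed for unconditional systems [6], [11]. For $p\le1$ it replaces $L_p$ by the Hardy space $H_p$. Some conditional bases have been treated for deterministic $m$-term approximation [1], [4].
- The authors of [7] suspected that maximal spaces need not be linear, although all those they found are. For deterministic greedy classes, nonlinearity was observed in [10].

We show that the norm equivalence assumed in [7] is needed only on two small families of vectors: those whose nonzero coefficients all have the same size, and those living on a bounded number of scales. We then prove that the $L_p$ theorem of [7] extends to all $0<p\le1$ for every Daubechies basis except the Haar basis. For the Haar basis it fails for every $p\le1$, and the maximal space is not linear. The reason for this difference is arithmetic.

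### 1.1 Wavelets

Let $N\ge1$ and $L=2N-1$. A *Daubechies filter of order $N$* is a real polynomial $H(z)=\sum_{k=0}^Lh_kz^k$ with $H(1)=\sqrt2$ and

$$H(z)H(1/z)=2(1-y)^NP(y),\qquad P(y)=\sum_{k=0}^{N-1}\binom{N-1+k}{k}y^k,\tag{1}$$

where $y=(2-z-1/z)/4$; see [8]. Every real solution is allowed, in particular the extremal phase and least asymmetric filters. The case $N=1$ gives the Haar basis.

Put $g_k=(-1)^kh_{L-k}$ and $G(z)=\sum g_kz^k$. The orthonormal scaling function and wavelet are bounded, supported in $[0,L]$, and satisfy

$$\varphi_{j,k}=\sum_mh_m\varphi_{j+1,2k+m},\qquad \psi_{j,k}=\sum_mg_m\varphi_{j+1,2k+m},\tag{2}$$

where $\psi_{j,k}=2^{j/2}\psi(2^j\cdot-k)$ and likewise for $\varphi$.

On $[0,1]$, let $(\psi_\lambda)$ be the periodized basis or the boundary adapted basis of [5]. The coarse scaling functions are included in the first level. We write $|\lambda|$ for the level and $\beta_\lambda=\langle f,\psi_\lambda\rangle$. We use the following standard properties.

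**(W1)** We have $|\psi_\lambda|\le C2^{|\lambda|/2}$, and $\psi_\lambda$ is supported in a union $S_\lambda$ of $O(1)$ dyadic intervals of length $2^{-|\lambda|}$. The sets $S_\lambda$ of one level have bounded overlap. The expansion of $f\in L_1$, summed by levels, converges in $L_1$.

**(W2)** At level $j$, all but $O(1)$ of the functions are *regular*, that is, equal to some $\psi_{j,k}$ up to an irrelevant sign. The others are supported within distance $O(2^{-j})$ of $\{0,1\}$. Every $\psi_\lambda$ with $|\lambda|<j$ agrees on $[0,1]$ with a linear combination of the $\varphi_{j,k}$.

### 1.2 A simple example

We observe $dY(x)=f(x)\,dx+n^{-1/2}dB(x)$ on $[0,1]$, where $B$ is a Brownian motion and $f\in L_1$. With $\hat\beta_\lambda=\int\psi_\lambda\,dY$, the hard thresholding estimator is

$$\hat f^n=\sum_{2^{|\lambda|}\le n/\log n}\hat\beta_\lambda I\{|\hat\beta_\lambda|\ge t_n\}\psi_\lambda,\qquad t_n=\kappa\sqrt{\frac{\log n}{n}},\quad n\ge3.\tag{3}$$

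Take $\kappa\ge\sqrt8$ and $s>0$. If $N\ge2$, our results show that

$$\mathbb E\|\hat f^n-f\|_{L_1}=O\big((\log n/n)^{s/(1+2s)}\big)$$

if and only if

$$f\in B^{s/(1+2s)}_\infty(L_1)\qquad\text{and}\qquad\sup_{t>0}\ t^{1/(1+2s)}\sum_{|\beta_\lambda|\ge t}2^{-|\lambda|/2}<\infty .$$

If $N=1$, these conditions are sufficient but not necessary. In that case there are two bounded functions which are estimated at this rate while their sum is not.

### 1.3 Contents of the paper

The setting is described in §2, and §3 contains the deterministic results. The main one is a lower bound in $L_p$, $p\le1$, for sums of Daubechies wavelets with coefficients $\pm1$. The general theorem is proved in §4 and applied to the $L_p$-loss in §5.

We write $a\lesssim b$ for $a\le Cb$, where $C$ may depend on the fixed data, including $f$, but not on $n$ or other running variables.

## 2 Losses and thresholding estimators

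Let $V$ be a vector space with a $\rho$-norm, $0<\rho\le1$, so that $\|f+f'\|^\rho\le\|f\|^\rho+\|f'\|^\rho$. Let $(V_i)$ be a countable family of subspaces, each with its own norm, denoted by $|\cdot|$. We are given weights $p_i>0$ and put $\mu(E)=\sum_{i\in E}p_i$.

Let $\Lambda_n$ be finite sets increasing to the whole index set, and let $\Gamma_n\subset\Lambda_n$. The unknown $f\in V$ has atoms $f_i\in V_i$ with $\|f-\sum_{\Lambda_n}f_i\|\to0$. From estimators $\hat f_i^n\in V_i$ we form

$$\hat f^n=\sum_{i\in\Gamma_n}\hat f^n_i+\sum_{i\in\Lambda_n\setminus\Gamma_n}\hat f^n_i\,I\{|\hat f^n_i|\ge t_n\}.\tag{4}$$

Here $t_n$ decreases to $0$ and $t_n/t_{n+1}$ is bounded. This is the estimator of [7], which covers local, global and block thresholding. We denote by $n^+$ the first $m$ with $t_m\le t_n/2$. Thus $t_{n^+}\asymp t_n$, and the thresholds decrease geometrically along $n,n^+,n^{++},\dots$

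Fix $0<p<\infty$. In [7] the norm is called *$p$-sequential* if $\|\sum x_i\|^p\asymp\sum p_i|x_i|^p$ for all $x_i\in V_i$. We keep only two consequences of this property.

**(H1)** *Flat sums.* There is $K$ such that, for every finite $E$ and all $x_i\in V_i$ with $|x_i|=1$,

$$K^{-1}\Big\|\sum_Ex_i\Big\|^p\le\mu(E)\le K\Big(1+\Big\|\sum_Ex_i\Big\|^p\Big).$$

**(H2)** *Neighbouring scales.* For each $D>1$ there is $C_D$ such that, if $n\le m$, $t_n\le Dt_m$ and $x_i\in V_i$, then

$$C_D^{-1}\Big\|\sum_{\Lambda_m\setminus\Lambda_n}x_i\Big\|^p\le\sum_{\Lambda_m\setminus\Lambda_n}p_i|x_i|^p\le C_D\Big\|\sum_{\Lambda_m}x_i\Big\|^p .$$

## 3 Weak spaces and flat sums

### 3.1 Definitions and general estimates

Let $0<\alpha<1$ and $q=(1-\alpha)p$. Put $M(t)=\mu\{i:|f_i|\ge t\}$. As in [7], we define

$$f\in V_q^*\iff\sup_{t>0}t^qM(t)<\infty,\qquad f\in BS\iff\sum_{i\notin\Lambda_n}p_i|f_i|^p\lesssim t_n^{\alpha p}.$$

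The next lemma is a weighted form of estimates familiar in greedy approximation; see [1, §§3 and 9]. The letter $C_0$ always denotes a constant depending only on $p,\rho,K$.

**Lemma 1.** *Let $E$ be finite and $x_i\in V_i$. The left inequality of (H1) implies*

$$\Big\|\sum_Ex_i\Big\|^\rho\le C_0\sum_{k\in\mathbb Z}2^{k\rho}\,\mu\{i\in E:|x_i|\ge2^k\}^{\rho/p},\tag{5}$$

$$\Big\|\sum_Ex_i\Big\|^p\le C_0\,\mu(E)^{1/2}\Big(\sum_Ep_i|x_i|^{2p}\Big)^{1/2}.\tag{6}$$

*Under both inequalities of (H1), there is $\delta\in(0,1/8]$, depending only on $p,\rho,K$, with the following property. If $u>0$ and $\big||x_i|-u\big|\le2\delta u$ for all $i\in E$, then*

$$\mu(E)\le C_0\Big(1+u^{-p}\Big\|\sum_Ex_i\Big\|^p\Big).\tag{7}$$

**Proof.** Expanding each $|x_i|$ in base 2 gives $\sum_Ex_i=\sum_k2^k\sum_{i\in E_k}x_i/|x_i|$, where $E_k\subset\{i:|x_i|\ge2^k\}$. This proves (5).

The measure in (5) is at most $\min\big(\mu(E),\,2^{-2kp}\sum p_i|x_i|^{2p}\big)$. Summing the two resulting geometric series gives (6).

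For (7), estimate (6) shows that $\|\sum_E(x_i/u-x_i/|x_i|)\|^p\le C_0\delta^p\mu(E)$. Apply (H1) to the vectors $x_i/|x_i|$ and absorb this error by taking $\delta$ small. □

### 3.2 Flat sums of Daubechies wavelets

For wavelets we always use the weights $\mu(\lambda)=2^{(p/2-1)|\lambda|}$.

**Proposition 1.** *Let $N\ge2$ and $0<p\le1$. There is $K$ such that, for every finite $E$ and all signs,*

$$\mu(E)\le K\Big(1+\Big\|\sum_{\lambda\in E}\pm\psi_\lambda\Big\|_{L_p}^p\Big).$$

If this failed, a compactness argument would produce a sparse wavelet series with coefficients $0,\pm1$ that vanishes on an interval. We exclude such series by a congruence.

Fix an extension $v$ of the 2-adic valuation from $\mathbb Q$ to $\mathbb C$, with $v(2)=1$. The device of applying such an extension to a problem about real numbers is familiar from Monsky [13]. Put $\mathcal O=\{v\ge0\}$ and $\mathfrak m=\{v>0\}$. The field $\mathcal O/\mathfrak m$ has characteristic 2. Congruence modulo 2 means congruence modulo $2\mathcal O$.

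**Lemma 2.** *Let $N\ge2$, $r=h_L/h_0$ and $\omega=h_1/h_0$.*

1. *We have $v(r)=0$, $1/h_0\in2\mathcal O$, and $H/h_0,\ G/h_0\in\mathcal O[z]$.*
2. *We have $H/h_0\equiv(1+z)^L \pmod{\mathfrak m}$ and $G/h_0\equiv rH/h_0\pmod 2$.*
3. *The number $\omega$ is not congruent modulo 2 to any element of $\mathbb Z$.*

**Proof.** Let $d=N-1$, and let $x_1/2,\dots,x_d/2$ be the roots of $P$. By (1),

$$H(z)=h_0(1+z)^N\prod_{i=1}^d(1-z_iz),\qquad z_i+1/z_i=2-2x_i.$$

The elementary symmetric functions of the $x_i$ are

$$e_m=(-2)^m\prod_{i=0}^{m-1}\frac{d-i}{2d-i},\qquad 1\le m\le d,$$

and $e_m=0$ for $m>d$. The even denominators are the numbers $2(d-i)$ with $0\le i<\lceil m/2\rceil$, and each such $d-i$ occurs in the numerator. Hence $v(e_m)\ge\lfloor m/2\rfloor$. Since $e_1=-1$, we obtain

$$\prod_i(X-x_i)\equiv X^{d-1}(X+1)\pmod 2.$$

So all $x_i$ lie in $\mathcal O$, and exactly one lies outside $\mathfrak m$.

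Write $z_i^{\pm1}=1-x_i\pm s_i$, where $s_i^2=x_i^2-2x_i$. Then $s_i\in\mathcal O$ and $s_i\equiv x_i\pmod{\mathfrak m}$. It follows that $z_i\equiv1\pmod{\mathfrak m}$ and $z_i\equiv1/z_i\pmod 2$. We also have

$$r=\prod_i(-z_i),\qquad G(-z)=rh_0(1+z)^N\prod_i(1-z/z_i).$$

These facts give statements 1 and 2, apart from the claim on $1/h_0$. For that claim, the leading coefficient in (1) is $h_0h_L=(-1)^d\binom{2d}{d}2^{-4d-1}$. Since $\binom{2d}{d}\le4^d$, we get $2v(h_0)\le-2d-1\le-3$.

Finally, $\omega=N-\sum z_i=-\sum s_i$ and $\sum s_i^2=e_1^2-2e_2-2e_1=3-2e_2$. Therefore

$$\omega^2-1=2\Big(1-e_2+\sum_{i<k}s_is_k\Big).$$

Only one $s_i$ lies outside $\mathfrak m$, so the bracket is congruent to 1 modulo $\mathfrak m$. Thus $v(\omega^2-1)=1$. If $\omega\equiv b\pmod 2$ with $b\in\mathbb Z$, then $\omega^2\equiv0$ or $1\pmod 4$, which is a contradiction. □

In the next lemma, $W=[-1,L+1]$.

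**Lemma 3.** *Let $N\ge2$. Let $a_{0,k}\in\mathbb R$ and $c_{j,k}\in\{0,\pm1\}$, $j\ge0$, be finitely supported in $k$. Put*

$$F_j=\sum_ka_{0,k}\varphi_{0,k}+\sum_{0\le i<j}\sum_kc_{i,k}\psi_{i,k}.$$

*Suppose that $\#\{k:c_{j,k}\ne0\}=o(2^j)$ and that the Lebesgue measure of $\{x\in W:F_j(x)\ne0\}$ tends to $0$. Then $c_{0,0}=0$.*

**Proof.** Write $F_j=\sum_ka_{j,k}\varphi_{j,k}$. By (2), the Laurent polynomials $A_j(z)=\sum a_{j,k}z^k$ and $C_j(z)=\sum c_{j,k}z^k$ satisfy

$$A_{j+1}(z)=H(z)A_j(z^2)+G(z)C_j(z^2).\tag{8}$$

*Step 1: most coefficients vanish.* The restrictions to $[0,1]$ of the $\varphi_{0,k}$ span a finite dimensional space. On it the $L_1$ and $L_\infty$ norms are equivalent. Hence each nonzero element is nonzero on a set whose measure is bounded below.

By scaling, $F_j$ vanishes on all but $o(2^j)$ of the dyadic intervals of length $2^{-j}$ in $W$. The indices of the $\varphi_{j,k}$ supported in $W$ form the set $R_j=\{-2^j\le k\le(L+1)2^j-L\}$. Since $a_{j,k}=\langle F_j,\varphi_{j,k}\rangle$, we get

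$$\#\{k\in R_j:a_{j,k}\ne0\}=o(2^j).\tag{9}$$

Call *gap* a run of $L$ consecutive indices on which $a_{j,k}=c_{j,k}=0$. For all large $j$ we can choose a first gap in $[-2^j,-2^{j-1})$ and a second gap in $[-2^{j-1},-2^{j-2})$.

*Step 2: integrality.* We claim that, for all large $j$,

$$a_{j,k}\in\mathcal O\qquad\text{for }k\in R_j,\ k\ge-2^{j-1}.\tag{10}$$

Otherwise, let $k_*\in R_j$ be the first index after the first gap such that $a:=a_{j,k_*}\notin\mathcal O$. The preceding $L$ coefficients belong to $\mathcal O$. By (8) and Lemma 2, the polynomial

$$A_{j+m}(z)-A_j(z^{2^m})\prod_{i=0}^{m-1}H(z^{2^i})$$

has its coefficients in $h_0^m\mathcal O$.

The product of the $H(z^{2^i})$ has degree $L(2^m-1)$. So, for $0\le l<2^m$, the only $a_{j,k}$ contributing to $a_{j+m,2^mk_*+l}$ are those with $k_*-L<k\le k_*$. Since $1/a\in\mathfrak m$, the number $a_{j+m,2^mk_*+l}/(ah_0^m)$ reduces modulo $\mathfrak m$ to the coefficient of $z^l$ in

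$$\prod_{i=0}^{m-1}(1+z^{2^i})^L=(1+z^{2^m})^L(1+z)^{-L}\in\mathbb F_2[[z]].$$

This is the coefficient of $z^l$ in $(1+z)^{-L}$. The coefficients of this series obey a linear recurrence of order $L$, and the series is not a polynomial. It therefore never has $L$ consecutive zero coefficients.

The indices $2^mk_*+l$ lie in $R_{j+m}$, and we have shown that at least $\lfloor2^m/L\rfloor$ of them carry a nonzero coefficient. Letting $m\to\infty$ contradicts (9). This proves (10).

*Step 3: the congruence.* Suppose $c_{0,0}\ne0$. Then for infinitely many $j$ there is $k\in[-L,L2^j]$ with $c_{j,k}\ne0$. Indeed, otherwise the restriction of $F_j$ to $[0,L]$ would eventually be independent of $j$, hence zero, whereas $\langle F_j,\psi\rangle=c_{0,0}$.

Take such a large $j$. Let $k_0\le L2^j$ be the first index after the second gap with $c_{j,k_0}\ne0$. For $k$ after this gap and $k\le k_0+1$, equation (8) reads

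$$a_{j+1,2k}=\sum_{i=0}^{N-1}\big(h_{2i}a_{j,k-i}+g_{2i}c_{j,k-i}\big).$$

All the $a$'s here belong to $\mathcal O$, by (10) at levels $j$ and $j+1$. Dividing by $h_0$ and using Lemma 2 gives

$$\sum_{i=0}^{N-1}\frac{h_{2i}}{h_0}\big(a_{j,k-i}+rc_{j,k-i}\big)\equiv0\pmod 2.$$

By induction, $a_{j,k}\equiv-rc_{j,k}\pmod 2$ from the beginning of the second gap up to $k_0+1$.

Choose $l$ with $2l+L\in\{k_0,k_0+1\}$. By orthonormality, $c_{j-1,l}=\sum_{m=0}^Lg_ma_{j,2l+m}$. We divide by $g_L=-h_0$ and use that $r$ is a unit, to obtain

$$\sum_{m=0}^L\frac{g_m}{g_L}\,c_{j,2l+m}\equiv0\pmod 2.$$

All terms with index $2l+m<k_0$ vanish. If $2l+L=k_0$, the congruence says $c_{j,k_0}\equiv0$, which is false. If $2l+L=k_0+1$, it says $c_{j,k_0+1}\equiv\omega c_{j,k_0}=\pm\omega$, which contradicts statement 3 of Lemma 2. □

**Proof of Proposition 1.** For a regular index $\lambda=(j,k)$, put $W_\lambda=2^{-j}(k+W)$. Call $\lambda$ *interior* if $W_\lambda\subset[0,1]$ and $W_\lambda$ misses the supports of all nonregular functions of level at least $j$. Each level has $O(1)$ indices that are not interior. Their total $\mu$-measure is therefore finite.

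Let $\Psi=\sum_E\pm\psi_\lambda$. As in the usual proofs of Temlyakov's inequality [15], [6], we consider the finest level present at a point:

$$\ell(x)=\max\{|\lambda'|:\lambda'\in E\text{ regular},\ x\in W_{\lambda'}\}.$$

For interior $\lambda\in E$, let $n_\lambda(m)$ be the number of regular $\lambda'\in E$ with $|\lambda'|=|\lambda|+m$ and $W_{\lambda'}\cap W_\lambda\ne\emptyset$. Define

$$X_\lambda=\sum_{m\ge0}2^{-m(1-p/4)}n_\lambda(m),\qquad Z_\lambda=\frac1{\mu(\lambda)}\int_{W_\lambda}2^{|\lambda|-\ell(x)}|\Psi(x)|^p\,dx.$$

For each $m$, a given $\lambda'$ is counted by $O(1)$ indices $\lambda$, and for these $\mu(\lambda)=2^{m(1-p/2)}\mu(\lambda')$. Also, a given $x$ belongs to $O(1)$ sets $W_\lambda$ per level. Summing geometric series, we find

$$\sum_\lambda\mu(\lambda)X_\lambda\le C\mu(E),\qquad\sum_\lambda\mu(\lambda)Z_\lambda\le C\|\Psi\|_{L_p}^p.\tag{11}$$

Suppose the proposition is false. Then there is a sequence of sums, indexed by $\nu$, with $\mu(E)\to\infty$ and $\|\Psi\|_{L_p}^p/\mu(E)\to0$. By (11), the interior indices with $X_\lambda\le4C$ eventually carry at least half of $\mu(E)$. Among them we can choose $\lambda=\lambda_\nu=(j,k)$ with $Z_{\lambda_\nu}\to0$.

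Put $\Psi^\nu(x)=2^{-j/2}\Psi(2^{-j}(x+k))$. On $W$ we have

$$\Psi^\nu=F_0^\nu+\sum_{m\ge0}\sum_lc^\nu_{m,l}\psi_{m,l}.$$

Here $c^\nu_{m,l}\in\{0,\pm1\}$ are the coefficients of the indices counted by $n_\lambda(m)$. Thus $c^\nu_{0,0}=\pm1$, and at most $4C2^{m(1-p/4)}$ coefficients of level $m$ are nonzero. The function $F_0^\nu$ collects the levels below $j$. By (W1) and (W2), it is uniformly bounded and lies in the finite dimensional span of the restrictions to $W$ of the $\varphi_{0,l}$.

Pass to a subsequence along which $F_0^\nu$ converges uniformly on $W$ and each $c^\nu_{m,l}$ is eventually constant. For each $m$, the sum $F_m^\nu$ of the terms of level less than $m$ then converges uniformly on $W$ to a function $F_m$ of the form considered in Lemma 3. The limit coefficients satisfy $c_{0,0}=\pm1$ and the sparsity assumption of that lemma.

Let $U_m^\nu\subset W$ be the rescaled set where $\ell\ge j+m$. Its measure is at most

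$$(L+2)\sum_{i\ge m}2^{-i}n_\lambda(i)\le C'2^{-mp/4}.$$

Outside $U^\nu_m$ we have $\Psi^\nu=F^\nu_m$. A change of variables gives

$$\int_{W\setminus U_m^\nu}|F_m^\nu|^p\le2^mZ_{\lambda_\nu}\longrightarrow0\qquad(\nu\to\infty).$$

Hence, for every $\varepsilon>0$, the set $\{x\in W:|F_m(x)|>\varepsilon\}$ has measure at most $C'2^{-mp/4}$. The same bound follows for $\{x\in W: F_m(x)\ne0\}$. Lemma 3 now gives $c_{0,0}=0$, a contradiction. □

### 3.3 Flat sums of Haar wavelets

Cancellation in Haar sums is well known for the $L_1$ normalization; see [9] and its references. We need it for the $L_2$ normalization, and also for $p<1$.

**Lemma 4.** *Let $N=1$, $0<p\le1$ and $\varepsilon>0$. There are a nonempty finite set $E$ of Haar wavelets and signs such that $\|\sum_E\pm\psi_\lambda\|_{L_p}^p\le\varepsilon\mu(E)$.*

**Proof.** For a dyadic interval $J$, let $\chi_J=|J|^{-1/2}1_J$, let $\psi_J$ be its Haar wavelet, and let $J_1,\dots,J_4$ be its quarters from left to right. If $x\ge0$ is an integer and $c\in\{0,1\}$ is its parity, then

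$$x\chi_J+c\,\psi_J=\lceil x/2\rceil(\chi_{J_1}+\chi_{J_2})+\lfloor x/2\rfloor(\chi_{J_3}+\chi_{J_4}).$$

Iterating $m$ times, we obtain a sum $\Psi_{J,x}$ of distinct Haar wavelets, at even depths below $J$, such that $x\chi_J+\Psi_{J,x}=\sum x_{J'}\chi_{J'}$. Here $|J'|=4^{-m}|J|$, and the $x_{J'}$ are nonnegative integers with sum $2^mx$. Since $x_{J'}^p\le x_{J'}$,

$$\|x\chi_J+\Psi_{J,x}\|_{L_p}^p\le x\,2^{m(p-1)}|J|^{1-p/2}.$$

If $p=1$, take $\Psi_{[0,1],1}$. Its norm is at most 2. At step $i=0,\dots,m-1$ it uses $2^i$ wavelets of weight $2^{-i}$, so $\mu(E)=m$.

If $p<1$, take positive integers with $x^2-2y^2=1$ and put

$$\Psi=\Psi_{[0,1],x}-\Psi_{[0,1/2],y}-\Psi_{[1/2,1],y}.$$

The first sum uses even levels and the other two use odd levels, so all coefficients are $0$ or $\pm1$. Since $x$ is odd, $\psi_{[0,1]}$ occurs and $\mu(E)\ge1$. Moreover,

$$\|\Psi\|_{L_p}^p\le|x-\sqrt2\,y|^p+(x+2y)2^{m(p-1)}.$$

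Choose first $x$ and then $m$ large. □

## 4 Results for general losses

### 4.1 Statement of the result

We write $\xi_i=|\hat f_i^n-f_i|$.

**Theorem 1.** *Let $0<p<\infty$, $0<\alpha<1$, $q=(1-\alpha)p$ and $\gamma>0$, and assume (H1) and (H2). There is $\theta_*>0$, depending only on $p,\rho,K,\alpha,\gamma$, with the following property. Suppose that the estimator (4) satisfies*

*(a) $\mathbb E\,\xi_i^{2p}\le(\theta_nt_n)^{2p}$ for $i\in\Lambda_n$, where $(\theta_n)$ is bounded;*

*(b) $P(\xi_i\ge t_n/2)\lesssim t_n^\gamma$ for $i\in\Lambda_n\setminus\Gamma_n$;*

*(c) $\mu(\Lambda_n)\lesssim t_n^{-q-\gamma/2}$ and $\mu(\Gamma_n)\lesssim t_n^{-q}$.*

*Suppose also that one of the following holds:*

*(d) $t_{n+1}/t_n\to1$ and $\limsup\theta_n<\theta_*$;*

*(d′) $\|\sum x_i\|\lesssim\|\sum x_i'\|$ for all finite sums with $|x_i|\le|x_i'|$.*

*Then the following are equivalent:*

$$\text{(i) }\ \mathbb E\|\hat f^n-f\|^p\lesssim t_n^{\alpha p};\qquad\qquad\text{(ii) }\ f\in V_q^*\cap BS.$$

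*The implication (ii)⇒(i) uses only (a), (b), (c) and the left inequalities of (H1) and (H2).*

**Remarks.**

(R1) Conditions (a), (b) and (c) are those of [7], and (d′) is unconditionality. With (d′) we recover Theorem 1 of [7] for nested finite sets $\Lambda_n$. We also recover its Theorem 7, using Lemma 1 of [7] for (H1) and §5.2 below for (H2). The new case is (d).

(R2) Condition (d) concerns the estimator and not the loss. It holds when $t_n=\kappa\sqrt{\log n/n}$ and the errors in (a) are of order $n^{-1/2}$. If they are only of order $\sqrt{\log n/n}$, as in [7], it holds for large $\kappa$. The errors need not be independent or centred.

### 4.2 Proof of Theorem 1

We compare $\hat f^n$ with its noiseless version $T_n$, keeping track of the atoms that lie close to the threshold. Put

$$T_n=\sum_{i\in\Lambda_n,\ |f_i|\ge t_n}f_i,\qquad D_\eta(t)=\mu\big\{i:\big||f_i|-t\big|\le\eta t\big\}.$$

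**Lemma 5.** *Assume (a), (b), (c) and the left inequality of (H1). For $0<\eta\le1/2$ and $t=t_n$,*

$$\mathbb E\|\hat f^n-T_n\|^p\le Ct^{\alpha p}+C_0t^p\big[(\theta_n/\eta)^pM(t/2)+D_\eta(t)\big].$$

**Proof.** Write $\hat f^n-T_n=\sum_{\Lambda_n}d_i$. We always have $|d_i|\le\xi_i+t$. We split $\Lambda_n$ into four sets and apply (6) and the Cauchy–Schwarz inequality to each.

The set $\Gamma_n$ contributes at most $Ct^p\mu(\Gamma_n)\lesssim t^{\alpha p}$. The three other sets partition $\Lambda_n\setminus\Gamma_n$.

If $|f_i|<t/2$, then $d_i=0$ unless $\xi_i\ge t/2$, and in that case $|d_i|\le2\xi_i$. We apply (6) to the random set where $d_i\ne0$. The contribution is at most

$$C\big(\mu(\Lambda_n)t^\gamma\big)^{1/2}\big(\mu(\Lambda_n)t^{2p}\big)^{1/2}\lesssim t^{p-q}=t^{\alpha p}.$$

The indices with $\big||f_i|-t\big|\le\eta t$ contribute at most $C_0t^p(1+\theta_n^p)D_\eta(t)$. Note that $D_\eta(t)\le M(t/2)$.

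For the remaining indices, $|f_i|\ge t/2$. The two thresholding decisions can differ only if $\xi_i\ge\eta t$, so $|d_i|\le2\xi_i/\eta$. They contribute at most $C_0t^p(\theta_n/\eta)^pM(t/2)$. □

#### 4.2.1 (i)⇒(ii)

Assume first (d).

*Step 1: large atoms outside $\Lambda_n$.* We require $(2\theta_*)^{2p}\le1/2$. Let $n$ be large and $m=n^{++}$. Take independent realizations of $\hat f^m$ and $\hat f^n$. By (i), $\mathbb E\|\hat f^m-\hat f^n\|^p\lesssim t_n^{\alpha p}$.

Suppose $i\in\Lambda_m\setminus\Lambda_n$ and $|f_i|\ge t_n/2\ge2t_m$. By (a), we have $|\hat f_i^m-f_i|<t_m/2$ with probability at least $1/2$. On this event the $i$-th atom of $\hat f^m-\hat f^n$ has norm at least $3|f_i|/4$. The right inequality of (H2) therefore bounds the sum of $p_i|f_i|^p$ over these $i$ by $Ct_n^{\alpha p}$. Summing along $n,n^+,\dots$, we obtain

$$\sum_{i\notin\Lambda_n,\ |f_i|\ge t_n/2}p_i|f_i|^p\lesssim t_n^{\alpha p},\qquad\mu\{i\notin\Lambda_n:|f_i|\ge t_n/2\}\lesssim t_n^{-q}.\tag{12}$$

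Together with (c) and the finiteness of $\Lambda_n$, this gives the preliminary bounds

$$M(u)\lesssim u^{-q-\gamma/2}\quad(u\le1),\qquad M(u)\lesssim u^{-p}\quad(u\ge1).\tag{13}$$

*Step 2: choice of two thresholds.* Let $\delta$ be as in Lemma 1, and fix $0<\eta\le\delta/100$. Since $t_{n+1}/t_n\to1$, for all small $u$ each of the intervals

$$[(1-\delta)u,\,u],\qquad[(1+\delta)u,\,(1+2\delta)u]$$

contains at least $\delta/(4\eta)$ thresholds at mutual distances at least $3\eta u$. Within one interval, the corresponding ranges $[(1-\eta)t,(1+\eta)t]$ are disjoint and lie in $[u/4,\infty)$. We can therefore choose $t_m$ in the first interval and $t_n$ in the second such that

$$D_\eta(t_m),\ D_\eta(t_n)\le\frac{4\eta}{\delta}\,M(u/4).$$

By (i) and Lemma 5, applied at $m$ and at $n$,

$$\|T_m-T_n\|^p\le Cu^{\alpha p}+C_0u^p\big[(\theta_*/\eta)^p+\eta/\delta\big]M(u/4).\tag{14}$$

*Step 3: a recursion for $M$.* Let $E=\{i\in\Lambda_n:t_m\le|f_i|<t_n\}$. Then

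$$T_m-T_n=\sum_Ef_i+\sum_{i\in\Lambda_m\setminus\Lambda_n,\ |f_i|\ge t_m}f_i.$$

We have $t_m\ge t_n/2$. So, by (H2) and (12), the $p$-th power of the norm of the last sum is $O(u^{\alpha p})$.

The atoms indexed by $E$ satisfy the hypothesis of (7). The set $E$ also contains every $i\in\Lambda_n$ with $u\le|f_i|<(1+\delta)u$. Combining (7), (12) and (14), we find $A$ and $u_0>0$ such that

$$M(u)\le M((1+\delta)u)+Au^{-q}+\varepsilon M(u/4)\qquad(u\le u_0),\tag{15}$$

where $\varepsilon=C_0[(\theta_*/\eta)^p+\eta/\delta]$. We now fix $\eta$, and then $\theta_*$, so small that

$$\zeta:=(1+\delta)^{-q}+4^{q+\gamma/2}\varepsilon<1.$$

These choices depend only on $p,\rho,K,\alpha,\gamma$.

*Step 4: solving the recursion.* For $\tau>0$, put

$$w_\tau(u)=u^{-q}\max(1,\tau/u)^{\gamma/2},\qquad Q_\tau=\sup_{u>0}M(u)/w_\tau(u).$$

By (13), both $Q_\tau$ and $A'=\sup_{u\ge u_0}u^qM(u)$ are finite. We have

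$$w_\tau((1+\delta)u)\le(1+\delta)^{-q}w_\tau(u),\qquad w_\tau(u/4)\le4^{q+\gamma/2}w_\tau(u).$$

Thus (15) gives $Q_\tau\le\max(A',A+\zeta Q_\tau)$, and $Q_\tau$ is bounded independently of $\tau$. Letting $\tau\to0$ shows that $f\in V_q^*$.

A dyadic summation now gives $\sum_{|f_i|<t_n/2}p_i|f_i|^p\lesssim t_n^{p-q}$. With (12), this proves that $f\in BS$.

*The case (d′).* Here we follow the argument of [7]. The $i$-th atom of $f-\hat f^n$ has norm at least $|f_i|$ if $i\notin\Lambda_n$. The same is true if $i\notin\Gamma_n$ and $|f_i|\le t_n/2$. Apply (d′) to $\sum_{\Lambda_m}f_i-\hat f^n$ and let $m\to\infty$. This shows that $\|\sum x_i\|^p\lesssim t_n^{\alpha p}$ for every finite sum over such indices with $|x_i|\le|f_i|$.

Taking $x_i=f_i$ on $\Lambda_{n^+}\setminus\Lambda_n$, using (H2) and summing, we get $f\in BS$. Taking $|x_i|=t_{n^+}/2$ and using (H1) and (c), we get

$$\mu\{i:t_{n^+}/2\le|f_i|\le t_n/2\}\lesssim t_n^{-q}.$$

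Summing these bounds gives $f\in V_q^*$; the large atoms are controlled by $\sum p_i|f_i|^p<\infty$.

#### 4.2.2 (ii)⇒(i)

Lemma 5 with $\eta=1/2$ gives $\mathbb E\|\hat f^n-T_n\|^p\lesssim t_n^{\alpha p}$. By (5),

$$\Big\|\sum_{\Lambda_n}f_i-T_n\Big\|^\rho\lesssim\sum_{2^k<t_n}2^{k\rho(1-q/p)}\lesssim t_n^{\alpha\rho}.$$

Finally, (H2) and $f\in BS$ give $\|\sum_{\Lambda_{n^+}\setminus\Lambda_n}f_i\|\lesssim t_n^\alpha$. Summing $\rho$-th powers along $n,n^+,\dots$ yields $\|f-\sum_{\Lambda_n}f_i\|\lesssim t_n^\alpha$. These three bounds prove (i). □

## 5 The $L_p$-loss for $p\le1$

### 5.1 Statement of the results

Let $0<p\le1$, $0<\alpha<1$ and $q=(1-\alpha)p$. Denote by $\mathcal W_{p,\alpha}$ the linear space of all $f\in L_1[0,1]$ such that

$$\sup_{t>0}\ t^q\sum_{|\beta_\lambda|\ge t}2^{(p/2-1)|\lambda|}<\infty,\qquad\sup_j\ 2^{j\alpha p/2}\sum_{|\lambda|=j}2^{(p/2-1)j}|\beta_\lambda|^p<\infty.$$

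These are the coefficient conditions which describe the maximal space in Theorem 7 of [7] when $p>1$. For $p=1$, the second one is the wavelet description of $B^{\alpha/2}_\infty(L_1)$.

**Theorem 2.** *Consider a Daubechies basis of order $N\ge2$, and let $0<p\le1$. There is $\theta_*>0$, depending only on the basis, $p$ and $\alpha$, with the following property. Let $f\in L_1$, and let $\hat f^n$ be given by (3), with any estimators $\hat\beta_\lambda$ such that, for $2^{|\lambda|}\le n/\log n$,*

*(a) $\mathbb E|\hat\beta_\lambda-\beta_\lambda|^{2p}\le(\theta_nt_n)^{2p}$, where $\limsup\theta_n<\theta_*$;*

*(b) $P(|\hat\beta_\lambda-\beta_\lambda|\ge t_n/2)\lesssim t_n^{2\alpha p}$.*

*Then*

$$\mathbb E\|\hat f^n-f\|_{L_p}^p\lesssim(\log n/n)^{\alpha p/2}\iff f\in\mathcal W_{p,\alpha}.$$

**Theorem 3.** *Consider the Haar basis and the white noise model, and let $0<p\le1$ and $\kappa^2\ge8\alpha p$. The set of $f\in L_1$ such that*

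$$\mathbb E\|\hat f^n-f\|_{L_p}^p\lesssim(\log n/n)^{\alpha p/2}$$

*strictly contains $\mathcal W_{p,\alpha}$. It contains two bounded functions whose sum it does not contain.*

**Remarks.**

(R1) In the white noise model, (a) holds with $\theta_n\asymp(\log n)^{-1/2}$. The probability in (b) is at most $2n^{-\kappa^2/8}$. So Theorem 2 applies whenever $\kappa^2\ge8\alpha p$.

(R2) In density estimation with $f$ bounded, the empirical coefficients have variance at most $\|f\|_\infty/n$, which gives (a). Bernstein's inequality gives (b) when $\kappa$ is large in terms of $\|f\|_\infty$. With $p=1$, Theorem 2 then identifies the bounded densities that are estimated at the given rate in total variation.

### 5.2 Proof of Theorem 2

We apply Theorem 1 to the vector space $V=L_1$, equipped with the $p$-norm $\|\cdot\|_{L_p}$. The atoms are $\beta_\lambda\psi_\lambda$, with norms $|\beta_\lambda|$. We take $\Gamma_n=\emptyset$ and $\Lambda_n=\{\lambda:2^{|\lambda|}\le n/\log n\}$.

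Then $V_q^*\cap BS=\mathcal W_{p,\alpha}$. Since $\mu(\Lambda_n)\lesssim t_n^{-p}$, condition (c) holds with $\gamma=2\alpha p$. Condition (d) holds by assumption. The left inequality of (H1) follows from $\|\psi_\lambda\|_{L_p}^p\lesssim\mu(\lambda)$, and the right one is Proposition 1.

In (H2), the set $\Lambda_m\setminus\Lambda_n$ consists of a bounded number of levels. The left inequality therefore follows from (W1).

For the right inequality, let $F=\sum_{\Lambda_m}x_\lambda\psi_\lambda$ and let $j-1$ be the top level of $\Lambda_m$. By (W2), on each dyadic interval $J$ of length $2^{-j}$, the function $F$ is a rescaled element of a fixed finite dimensional space. Hence $\sup_J|F|^p\lesssim2^j\int_J|F|^p$. For $\lambda\in\Lambda_m\setminus\Lambda_n$ we have $j-|\lambda|=O(1)$ and $x_\lambda=\langle F,\psi_\lambda\rangle$, so

$$\mu(\lambda)|x_\lambda|^p\lesssim2^{-|\lambda|}\sup_{S_\lambda}|F|^p\lesssim\int_{S_\lambda}|F|^p.$$

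Summing over $\lambda$ proves (H2). This verification of (H2) is valid for every $N\ge1$ and $0<p<\infty$. □

### 5.3 Proof of Theorem 3

The maximal space contains $\mathcal W_{p,\alpha}$, by §5.2 and the last assertion of Theorem 1.

#### 5.3.1 Construction of two functions

For $k\ge1$, take the sum given by Lemma 4 with $\varepsilon=2^{-k}$, and let $E_k$ be its index set. Place an $L_2$-normalized copy of it on each dyadic interval of length $2^{-j_k}$, where $j_k\ge k$. Each copy multiplies both $\mu$ and $\|\cdot\|_{L_p}^p$ by $2^{j_k(p/2-1)}$.

Divide the copies into $2^k$ groups of equal size, with sums $\Psi_{k,l}$, $1\le l\le2^k$. We call these groups *stage $k$*. Define $\varepsilon_k$ by $\varepsilon_k^{-q}=2^{-k}2^{j_kp/2}\mu(E_k)$. Then each $\Psi_{k,l}$ has coefficients $\pm1$ on a set of measure $\varepsilon_k^{-q}$, and

$$\|\Psi_{k,l}\|_{L_p}^p\le2^{-k}\varepsilon_k^{-q}.\tag{16}$$

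For fixed $k$, the quantity $\varepsilon_k2^{j_k/2}$ is a constant multiple of $\varepsilon_k^\alpha$, so it tends to $0$ as $j_k\to\infty$. We can thus choose the $j_k$ successively so that different stages use disjoint levels and

$$\varepsilon_{k+1}\le\varepsilon_k/8,\qquad\varepsilon_k2^{J_k/2}\le2^{-k},\qquad\log(1/\varepsilon_k)\ge4^{k(1+1/p)}.\tag{17}$$

Here $J_k$ is the finest level used in the first $k$ stages. Put

$$f=\sum_{k,l}\varepsilon_k(1+l2^{-k})\Psi_{k,l},\qquad f'=\sum_{k,l}\varepsilon_k(2-l2^{-k})\Psi_{k,l}.$$

By (17), both series converge uniformly. For both functions $M(\varepsilon_k)\ge2^k\varepsilon_k^{-q}$, so neither belongs to $\mathcal W_{p,\alpha}$.

#### 5.3.2 Both functions are estimated at the stated rate

The argument is the same for $f$ and $f'$. Let $t=t_n$ be small, and let $k$ be the largest index with $4\varepsilon_k\ge t$. All coefficients of size at least $t/2$ belong to the first $k$ stages, and these stages lie in $\Lambda_n$ by (17).

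So $f-T_n$ is the sum of the complete groups whose amplitude is less than $t$. By (16),

$$\|f-T_n\|_{L_p}^p\le\sum_{i:\ \varepsilon_i<t}(2\varepsilon_i)^p\varepsilon_i^{-q}\lesssim t^{\alpha p}.$$

Now take $\eta=2^{-k}/10$. The amplitudes of two groups in the first $k$ stages differ by at least $2^{-k}\varepsilon_k>2\eta t$. At most one group therefore contributes to $D_\eta(t)$, and

$$D_\eta(t)\le\varepsilon_k^{-q}\lesssim t^{-q},\qquad M(t/2)\lesssim2^kt^{-q}.$$

By (17), $\theta_n\lesssim(\log(1/\varepsilon_k))^{-1/2}\le2^{-k(1+1/p)}$, so $(\theta_n/\eta)^p\lesssim2^{-k}$. Lemma 5 gives $\mathbb E\|\hat f^n-T_n\|_{L_p}^p\lesssim t^{\alpha p}$, which proves the rate.

#### 5.3.3 Their sum is not

All stage $k$ coefficients of $f+f'$ have modulus $3\varepsilon_k$. Since $t_n-t_{n+1}=o(n^{-1/2})$, for large $k$ there is $n$ with $|t_n-3\varepsilon_k|\le n^{-1/2}$. Stage $k$ lies in $\Lambda_n$. For each of its coefficients, the probabilities of being kept and of being discarded are both bounded below by an absolute constant.

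Let $\sum Z_\lambda\psi_\lambda$ be the difference of two independent copies of $\hat f^n$. The $Z_\lambda$ are independent and symmetric, and $\mathbb E|Z_\lambda|^p\gtrsim t_n^p$ at stage $k$. Changing the sign of one term does not change the law of the sum, and $\max(|a+b|,|a-b|)\ge|b|$. Hence

$$\mathbb E\Big|\sum Z_\lambda\psi_\lambda(x)\Big|^p\ge\frac12\max_\lambda\ \mathbb E|Z_\lambda|^p|\psi_\lambda(x)|^p\gtrsim t_n^p\sum_{\lambda\text{ in stage }k}|\psi_\lambda(x)|^p.$$

The last step holds because the nonzero values $|\psi_\lambda(x)|$ are distinct powers of $\sqrt2$. Integrating in $x$, we get

$$2\,\mathbb E\|\hat f^n-(f+f')\|_{L_p}^p\ge\mathbb E\Big\|\sum Z_\lambda\psi_\lambda\Big\|_{L_p}^p\gtrsim t_n^p\,2^k\varepsilon_k^{-q}\asymp2^kt_n^{\alpha p}.$$

Since $k$ is arbitrary, $f+f'$ does not attain the rate. □

## 6 Concluding remarks

Theorems 2 and 3, together with Theorem 7 of [7], give a complete classification for the Daubechies family in white noise, for $0<p<\infty$ and $\kappa$ large enough. The maximal space is the intersection of the weak space with the space of basic smoothness if and only if $p>1$ or $N\ge2$. In the remaining cases it is not a linear space. This confirms the possibility raised in [7], for the estimator studied there.

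The Haar basis satisfies every assumption of Theorem 1, with (d), except the right inequality of (H1). That inequality therefore cannot be omitted.

Proposition 1 is proved by compactness, so we obtain no numerical value for $K$ or $\theta_*$. This does not affect the white noise and density models, where $\theta_n\to0$. The proof is one dimensional and uses the arithmetic of the filters (1). We do not settle the case $p\le1$ for other wavelet families or in several variables.

## References

[1] Albiac, F., Ansorena, J. L., Berná, P. M. and Wojtaszczyk, P. (2021) *Greedy approximation for biorthogonal systems in quasi-Banach spaces*, Dissertationes Math. **560**, 1–88.

[2] Autin, F. (2008) *On the performances of a new thresholding procedure using tree structure*, arXiv:0803.1753.

[3] Autin, F., Freyermuth, J.-M. and von Sachs, R. (2011) *Ideal denoising within a family of tree-structured wavelet estimators*, Electron. J. Statist. **5**, 829–855.

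[4] Berasategui, M., Berná, P. M. and García, A. (2024) *Approximation spaces, greedy classes and Lorentz spaces*, arXiv:2411.13678.

[5] Cohen, A., Daubechies, I. and Vial, P. (1993) *Wavelets on the interval and fast wavelet transforms*, Appl. Comput. Harmon. Anal. **1**, 54–81.

[6] Cohen, A., DeVore, R. and Hochmuth, R. (2000) *Restricted nonlinear approximation*, Constr. Approx. **16**, 85–113.

[7] Cohen, A., DeVore, R., Kerkyacharian, G. and Picard, D. (2001) *Maximal spaces with given rate of convergence for thresholding algorithms*, Appl. Comput. Harmon. Anal. **11**, 167–191. Statement numbers refer to the preprint of June 1999.

[8] Daubechies, I. (1992) *Ten Lectures on Wavelets*, SIAM, Philadelphia.

[9] Dilworth, S. J., Gogyan, S., Kutzarova, D. and Schlumprecht, T. (2016) *On the boundedness of threshold operators in $L_1[0,1]$ with respect to the Haar basis*, arXiv:1603.05732.

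[10] Garrigós, G., Hernández, E. and de Natividade, M. (2009) *Democracy functions and optimal embeddings for approximation spaces*, arXiv:0911.4900.

[11] Hernández, E. and Vera, D. (2011) *Restricted non-linear approximation in sequence spaces and applications to wavelet bases and interpolation*, arXiv:1108.2610.

[12] Kerkyacharian, G. and Picard, D. (2000) *Thresholding algorithms, maxisets and well-concentrated bases*, Test **9**, 283–344.

[13] Monsky, P. (1970) *On dividing a square into triangles*, Amer. Math. Monthly **77**, 161–164.

[14] Reynaud-Bouret, P. and Rivoirard, V. (2008) *Near optimal thresholding estimation of a Poisson intensity on the real line*, arXiv:0810.5204.

[15] Temlyakov, V. (1998) *The best $m$-term approximation and greedy algorithms*, Adv. Comput. Math. **8**, 249–265.
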